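# THE PRICE OF BOUNDED DIFFERENCES IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The $L_1$ error of a density estimate obeys a distribution-free exponential inequality as soon as one observation can move the estimate by at most $2\Lambda/n$ in $L_1$. We find what this property costs, for $\Lambda\ge1$. On classes of compactly supported densities defined by a large enough bound on partial derivatives, no such estimate beats the best kernel estimate with $\int|K|\le(1+\delta)\Lambda$ by more than a power of $\log n$. For mixed smoothness $s$ in the plane, the best rate is $n^{-s/(2s+1+1/j)}$ when $2j-1<\Lambda<2j+1$, so no fixed $\Lambda$ yields the minimax exponent. For $d$ independent components of smoothness $s$, it is $n^{-s/(2s+\lceil d/\Lambda\rceil)}$ when $d/\Lambda$ is not an integer. For the normal location family in $R^d$, a small error at fixed $\Lambda$ requires a sample size exponential in $d$.

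## 1. Introduction.

Devroye (1991) studied the error $J_n=\int|f_n-f|$ of the kernel estimate

$$f_n(y)=\frac1n\sum_{i=1}^nK(y-X_i),\qquad \int K=1,$$

where $X_1,\dots,X_n$ are i.i.d. with density $f$ and the smoothing factor is absorbed in $K$. Using McDiarmid's inequality (1989) and a companion bound for the variance, he proved that for all $f$ and $n$,

$$\mathbb P\{|J_n-\mathbb EJ_n|\ge t\}\le2e^{-nt^2/(2\Lambda^2)},\qquad \mathbb V\{J_n\}\le\frac{\Lambda^2}{n},\tag{1}$$

with $\Lambda=\int|K|$. Only one property of $f_n$ enters the proof. By an *estimate* we mean any measurable real function $f_n(y;x_1,\dots,x_n)$ that is integrable in $y$. We say that it has *influence at most* $\Lambda$ if

$$\int|f_n(y;x)-f_n(y;x')|\,dy\le\frac{2\Lambda}{n}\tag{2}$$

whenever the samples $x,x'$ differ in one point. All such estimates satisfy (1). If $f_n$ is always a density, (2) is also necessary for $J_n$ to have differences bounded by $2\Lambda/n$ for every $f$: take $f=f_n(\cdot\,;x')$.

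Devroye warned that the property may be lost under data-based smoothing, and for the variable kernel estimate he obtained it only with a growing constant. How far, then, does the method reach? Can a good estimate always be replaced by an equally good one that satisfies (2)? To answer this, we study

$$R_n(\mathcal F,\Lambda)=\inf\ \sup_{f\in\mathcal F}\mathbb E\int|f_n-f| ,$$

where the infimum is over all estimates, linear or not, of influence at most $\Lambda$. In the first three results below, $\Lambda\ge1$, the densities vanish off the unit cube, and prescribed derivatives of integer order are bounded by a large enough constant.

- **Kernel estimates are optimal** (Theorem 2). On every class defined by such derivative bounds alone, a kernel estimate with $\int|K|\le(1+\delta)\Lambda$ attains $R_n(\mathcal F,\Lambda)$ up to a power of $\log n$. This is a converse to Devroye's observation, with the same constant.
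- **Bounded influence can cost a power of $n$** (Theorem 3). For mixed smoothness $s$ in the plane, the rate is exactly $n^{-s/(2s+1+1/j)}$ when $2j-1<\Lambda<2j+1$. In any dimension $d\ge2$, influence of order $(\log n/\log\log n)^{d-1}$ is necessary and sufficient to reach $n^{-s/(2s+1)}$ up to logarithmic factors.
- **Influence times effective dimension is at least $d$** (Theorem 4). For $d$ independent components, the rate is never better than $n^{-s/(2s+\lceil d/\Lambda\rceil)}$. This rate is attained when $d/\Lambda$ is not an integer.
- **The cost can be exponential in a parametric family** (Theorem 5). To estimate all normal densities $N(\theta,I_d)$ with a small error $\epsilon$ from $n\ge64d/\epsilon^2$ points, the least possible influence is of order $1+\sqrt{d/\log(n\epsilon^2/d)}$. We also find the sharp constant in an intermediate range of $n$.

These results concern the property (2). We do not claim that (1) fails for every estimate of large influence. The lower bounds of sections 2–4, and inequality (13) below, need only the averaged condition that one would use in Steele's variance inequality (1986):

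$$\sum_{i=1}^n\mathbb E\Big(\int|f_n-f_n^{(i)}|\Big)^2\le\frac{4\Lambda^2}{n}.\tag{3}$$

Here $f_n^{(i)}$ is computed with an independent copy in place of $X_i$, and (3) is required only at the densities of the class.

Optimality under a bound on the influence of one point goes back to Hampel (1974) for parameters. Chakraborty, Luo and Barber (2026) study stability constraints for means and regression. Unconstrained rates under mixed smoothness and under graphical structure are treated by Lin (2000) and by Vandermeulen, Tai and Aragam (2024). The closest precedents we know for our lower bounds concern linear operators. Temlyakov showed that hyperbolic crosses have no de la Vallée Poussin kernels of bounded $L_1$ norm (see Dũng, Temlyakov and Ullrich, 2018). Figiel, Johnson and Schechtman (1988) showed that an operator of bounded norm on $L_1$ that fixes $d$ independent normal variables has rank exponential in $d$. Neither result is used here. We borrow the projection of Hájek (1968), the integration by parts behind the van Trees inequality (see Gill and Levit, 1995), and the combination formula of Smolyak (1963).

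## 2. Inequalities for estimates of bounded influence.

Truncating $f_n(y)$ to an interval that depends only on $y$ preserves (3). We apply the following lemma to such truncated estimates.

LEMMA 1. *Let the estimate $F$ satisfy (3) at $f$, and let $|F(y)|$ be bounded by a fixed integrable function of $y$. Define*

$$k(x,y)=\sum_{i=1}^n\big(\mathbb EF(y;X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n)-\mathbb EF(y)\big).$$

*If $X,X'$ are independent with density $f$, then $\mathbb Ek(X,y)=0$ and*

$$\mathbb E\int|k(X,y)-k(X',y)|\,dy\le2\Lambda,\qquad \mathbb E\Big(\int|k(X,y)|\,dy\Big)^2\le4\Lambda^2.\tag{4}$$

*For every $g$ with $\mathbb Eg^2(X)<\infty$,*

$$\mathbb E\{k(X,y)g(X)\}=\operatorname{Cov}\Big(F(y),\sum_ig(X_i)\Big),\qquad |\mathbb E\{k(X,y)g(X)\}|\le\sqrt{n\,\mathbb V\{F(y)\}\,\mathbb Eg^2(X)}.\tag{5}$$

PROOF. By the inequalities of Jensen and Minkowski, the $L_2$ norm of $\int|k(X,y)-k(X',y)|\,dy$ is at most the sum of the $L_2$ norms of $\int|F-F^{(i)}|$. By (3) and the Cauchy-Schwarz inequality, this sum is at most $2\Lambda$. That proves the first part of (4), and averaging over $X'$ gives the second. The identity in (5) follows by conditioning on each $X_i$, and the bound is the Cauchy-Schwarz inequality. □

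Let $\mathcal A$ be a finite set of multi-indices that contains the $d$ unit vectors and, with each $\alpha$, all $\beta\le\alpha$. Let $s$ be the largest entry occurring in $\mathcal A$. The class $\mathcal F(\mathcal A)$ consists of the densities on $R^d$ that vanish off $[0,1]^d$ and whose distributional derivatives satisfy $\|\partial^\alpha f\|_\infty\le L$ for $\alpha\in\mathcal A$. **Throughout, $L$ is fixed and at least the constant $L_0(\mathcal A)$ introduced below.**

We shall perturb a density at many scales at once. Fix a product $f_0$ of $d$ infinitely differentiable densities that vanish off $[0,1]$. Take integers $T\ge2$ and $1=N_0<N_1<\dots<N_B$, where $N_1\ge T$ and each $N_b$ divides the next. For $a$ in

$$\mathcal I=\{0,\dots,B\}^d\setminus\{0\},$$

partition the unit cube into boxes with sides $1/N_{a_1},\dots,1/N_{a_d}$. Call this partition $\mathcal Q_a$. Let $v_a$ be the volume of its boxes, and $Q_a(y)$ the box containing $y$.

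Choose a smooth $\psi:R\to[0,1]$ that vanishes off $[0,1]$, equals one on $[T^{-2},1-T^{-2}]$, and has $|\psi^{(j)}|\le c_jT^{2j}$, with $c_j$ depending only on $j$. For $Q\in\mathcal Q_a$ with lower corner $z$, put

$$\psi_Q(x)=\prod_{i:\,a_i\ge1}\psi\big(N_{a_i}(x_i-z_i)\big).$$

Given a nonempty $S\subseteq\mathcal I$ and $0<A\le1/4$, define, for $\theta_Q\in[-1,1]$,

$$u_\theta=\frac A{|S|}\sum_{a\in S}\sum_{Q\in\mathcal Q_a}\theta_Q\psi_Q,\qquad f_\theta=\frac{f_0e^{u_\theta}}{\int f_0e^{u_\theta}}.$$

For each $a$, at most one $\psi_Q$ is nonzero at any point. Hence $|u_\theta|\le A$, and there is a constant $C_0=C_0(\mathcal A)\ge4$ such that the condition

$$C_0\,A\,T^{2|\alpha|}\prod_{i}N_{a_i}^{\alpha_i}\le1\qquad(a\in S,\ \alpha\in\mathcal A)\tag{6}$$

implies $\|\partial^\alpha u_\theta\|_\infty\le1$ for all $\alpha\in\mathcal A$. By the product and chain rules, the derivatives $\partial^\alpha f_\theta$, $\alpha\in\mathcal A$, are then bounded by a constant $L_0(\mathcal A)$. Thus (6) puts every $f_\theta$ in $\mathcal F(\mathcal A)$.

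For a function $m$ on $\mathcal I$, set $m(a)=0$ when some $a_i>B$, and write

$$\nabla m(b)=\sum_{z\in\{0,1\}^d}(-1)^{z_1+\dots+z_d}\,m(b+z),\qquad\text{so that}\qquad m(a)=\sum_{b\ge a}\nabla m(b).$$

The next theorem attaches a transfer function to an arbitrary estimate. It passes the scales that carry signal and blocks those at which noise dominates. Its variation is essentially bounded by the influence.

THEOREM 1. *There is a constant $C_1=C_1(d)$ for which the following holds. Let $\Lambda\ge1$ and $T\ge C_1$. Suppose that at every $f_\theta$ an estimate satisfies (3) and*

$$\mathbb E\int|f_n-f_\theta|\le\frac{A}{(|S|T)^2}.$$

*Then there is a function $m$ on $\mathcal I$ such that $m(a)=1$ for $a\in S$, $m(a)=0$ whenever $nv_aA^2\le1$, and*

$$\sum_{b\in\mathcal I}|\nabla m(b)|\le\Big(1+\frac{C_1B^d}{T}\Big)\Lambda .$$

PROOF. In this proof $C$ stands for constants that depend only on $d$. Every $f_\theta(y)$ lies in the interval $[e^{-2A}f_0(y),e^{2A}f_0(y)]$, whose length is at most $5Af_0(y)$. In particular, $f_\theta\le C$. Let $F$ be $f_n$ truncated to this interval, which does not increase the error. Let $k_\theta$ be the function of Lemma 1 for $F$ at $f_\theta$.

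Make the $\theta_Q$ independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density vanishes at the endpoints and has Fisher information $\pi^2$. Given $\theta$, let the sample and $X,X'$ have density $f_\theta$. A subscript $\theta$ denotes conditioning on $\theta$. Put $\Delta(y)^2=\mathbb E(F(y)-f_\theta(y))^2$. Since $\Delta(y)^2\le5Af_0(y)\,\mathbb E|F(y)-f_\theta(y)|$, the Cauchy-Schwarz inequality gives

$$\int\Delta\le\frac{\sqrt5\,A}{|S|T}.\tag{7}$$

With $y$ ranging over the unit cube, define

$$m_0(a)=\int\mathbb E\{k_\theta(X,y)\mathbf 1_{Q_a(y)}(X)\}\,dy,\qquad m_1(a)=\int\mathbb E\{k_\theta(X,y)\psi_{Q_a(y)}(X)\}\,dy .$$

The set of points $x$ of the cube with $\psi_{Q_a(x)}(x)\ne1$ has probability at most $C/T^2$ under each $f_\theta$. By the second part of (4) and the Cauchy-Schwarz inequality,

$$|m_0(a)-m_1(a)|\le C\Lambda/T.\tag{8}$$

*The variation of $m_0$.* Let $\ell_i(x,y)$ be the largest $b\le B$ with $\lfloor N_bx_i\rfloor=\lfloor N_by_i\rfloor$. The grids are nested, so $x\in Q_a(y)$ if and only if $\ell(x,y)\ge a$. Hence

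$$\nabla m_0(b)=\int\mathbb E\{k_\theta(X,y)\mathbf 1_{[\ell(X,y)=b]}\}\,dy .$$

Fix $\theta$ and $y$. The set $W=\{x:\ell(x,y)\ne0\}$ is a union of $d$ slabs of width $1/N_1$, so its probability is at most $C/T$. Write $k=k_\theta(X,y)$ and $g=\operatorname{sign}(k)\mathbf 1_W(X)$, and use primes for the values at $X'$. We have $|g-g'|\le1+\mathbf 1_W(X)\mathbf 1_W(X')$ and $\mathbb E_\theta k=0$. Therefore

$$\mathbb E_\theta\{|k|\mathbf 1_W(X)\}=\tfrac12\mathbb E_\theta\{(k-k')(g-g')\}\le\tfrac12\mathbb E_\theta|k-k'|+\frac CT\,\mathbb E_\theta|k| .$$

Integrating over $y$ and $\theta$ and using (4), we obtain

$$\sum_{b\in\mathcal I}|\nabla m_0(b)|\le(1+C/T)\Lambda.\tag{9}$$

*Small boxes.* By (5), $|m_1(a)|\le C\sqrt{nv_a}\int\Delta$. So (7) gives $|m_1(a)|\le C/T$ whenever $nv_aA^2\le1$.

*The scales in $S$.* Let $a\in S$ and $Q\in\mathcal Q_a$. Differentiation in the exponential family and (5) show that

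$$\frac{\partial}{\partial\theta_Q}\big(\mathbb E_\theta F(y)-f_\theta(y)\big)=\frac A{|S|}\Big(\mathbb E_\theta\{k_\theta(X,y)\psi_Q(X)\}-f_\theta(y)\big(\psi_Q(y)-\mathbb E_\theta\psi_Q(X)\big)\Big).$$

Integration by parts in $\theta_Q$ and the Cauchy-Schwarz inequality bound the expected value of the left side by $\pi\Delta(y)$ in absolute value. Integrate over $y\in Q$, sum over $Q$, and use (7):

$$\Big|m_1(a)-\mathbb E\sum_{Q\in\mathcal Q_a}\big(1-\mathbb P_\theta\{X\in Q\}\big)\mathbb E_\theta\psi_Q(X)\Big|\le\frac{\pi|S|}{A}\int\Delta\le\frac CT .$$

Here $\mathbb P_\theta\{X\in Q\}\le C/T$, because $a\neq0$, and $1-C/T^2\le\sum_Q\mathbb E_\theta\psi_Q(X)\le1$. Thus $|m_1(a)-1|\le C/T$ on $S$.

If $C_1$ is large enough, the last two steps show that $S$ is disjoint from $\{a:nv_aA^2\le1\}$. Define $m=1$ on the first set, $m=0$ on the second, and $m=m_0$ elsewhere. By (8), $|m-m_0|\le C\Lambda/T$ everywhere. The variation in (9) therefore changes by at most $2^d(B+1)^dC\Lambda/T$. □

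## 3. The optimality of kernel estimates.

THEOREM 2. *For each class $\mathcal F(\mathcal A)$ and each $0<\delta\le1$, there is a constant $C$ with the following property. For all $n\ge3$ and $\Lambda\ge1$, there is a kernel $K$ with $\int K=1$ and $\int|K|\le(1+\delta)\Lambda$ whose kernel estimate satisfies*

$$\sup_{f\in\mathcal F(\mathcal A)}\mathbb E\int|f_n-f|\le C(\log n)^C\,R_n(\mathcal F(\mathcal A),\Lambda).$$

The proof turns the function $m$ into a kernel. Let $H$ be a bounded function of compact support on the line, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $\kappa=\int|H|$ and $H_h(x)=H(x/h)/h$.

We can make $\kappa$ as close to one as we like. Take polynomials $P_j$ restricted to $[-1,1]$ with $\int x^iP_j=\mathbf 1_{[i=j]}$ for $0\le i<s$. From the uniform density on $[-t,t]$, whose moments we call $\mu_j$, subtract $\sum_{j=1}^{s-1}\mu_jP_j$, and let $t$ be small. For $s\le2$ this gives $\kappa=1$.

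LEMMA 2. *Let $1=h_0>h_1>\dots>h_B>0$. Let $m$ be a function on $\{1,\dots,B\}^d$, extended by zero, with $m(1,\dots,1)=1$. Put*

$$K(x)=\sum_{b\in\{1,\dots,B\}^d}\nabla m(b)\prod_{i=1}^dH_{h_{b_i}}(x_i).$$

*Then $\int K=1$ and $\int|K|\le\kappa^d\sum_b|\nabla m(b)|$. On $\mathcal F(\mathcal A)$, the expected error of the kernel estimate is at most*

$$C\sum_{a\in\{1,\dots,B+1\}^d}|1-m(a)|\min_{\alpha\in\mathcal A}\prod_ih_{a_i-1}^{\alpha_i}\;+\;C\sum_b\frac{|\nabla m(b)|}{\sqrt{n\prod_ih_{b_i}}},\tag{10}$$

*where $C$ depends only on $\mathcal A$, $L$ and $H$.*

PROOF. The first two claims are immediate. Define signed measures on the line by $\nu_1=H_{h_1}$, $\nu_b=H_{h_b}-H_{h_{b-1}}$ for $2\le b\le B$, and $\nu_{B+1}=\delta_0-H_{h_B}$. Put $\nu_a=\nu_{a_1}\otimes\dots\otimes\nu_{a_d}$. Then $\sum_a\nu_a=\delta_0$ and $\sum_am(a)\nu_a=K$, so

$$f-K*f=\sum_a(1-m(a))\,\nu_a*f .$$

For $b\ge2$, the measure $\nu_b$ has total variation at most $2\kappa$, is supported in $[-Ch_{b-1},Ch_{b-1}]$, and annihilates polynomials of degree less than $s$. Apply Taylor's formula of order $\alpha_i$ in each coordinate with $a_i\ge2$. The derivative that appears has its index in $\mathcal A$, so $\|\nu_a*f\|_\infty\le C\prod_ih_{a_i-1}^{\alpha_i}$. All supports lie in a fixed cube, and we obtain the first sum in (10).

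The estimate with kernel $\prod_iH_{h_{b_i}}$ has integrated variance at most $C/(n\prod_ih_{b_i})$. The Cauchy-Schwarz inequality on the same cube gives the second sum. □

PROOF OF THEOREM 2. Put $\epsilon=2R_n(\mathcal F(\mathcal A),\Lambda)$. The class is convex and contains two distinct densities with bounded ratio. The usual two-point bound therefore gives $\epsilon\ge c/\sqrt n$. Fix an estimate of influence at most $\Lambda$ and maximal expected error at most $\epsilon$. Set

$$B=\lceil\log_2n\rceil,\qquad T=\lceil3C_1B^d/\delta\rceil,\qquad N_b=T2^{b-1},\qquad A=\epsilon B^{2d}T^2 .$$

Let $\sigma(a)=\max_{\alpha\in\mathcal A}\sum_i\alpha_i(a_i-1)$ and

$$S=\{a\in\{1,\dots,B\}^d:\ C_0AT^{3ds}2^{\sigma(a)}\le1\}.$$

If $(1,\dots,1)\notin S$, then $1/\epsilon\le C(\log n)^C$. Any nonnegative kernel will then do, since its error is at most 2.

Otherwise (6) holds, and Theorem 1 supplies a function $m$, which we restrict to $\{1,\dots,B\}^d$. Its variation $V=\sum_b|\nabla m(b)|$ is at most $(1+\delta/3)\Lambda$. If $V>2^dB^d$, replace $m$ by $\mathbf 1_S$, which has the same two prescribed properties and variation at most $2^dB^d$. So we may also assume that $|m|\le V\le2^dB^d$.

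Apply Lemma 2 with $h_b=2^{-b}$ and $\kappa^d\le1+\delta/3$. Then $\int|K|\le(1+\delta)\Lambda$.

In the first sum of (10), only indices $a\notin S$ contribute, and the minimum equals $2^{-\sigma(a)}$. This is at most $1/n$ if some $a_i=B+1$, and at most $C_0AT^{3ds}$ otherwise. In the second sum, $\nabla m(b)\ne0$ forces $nv_bA^2>1$, since otherwise $m$ vanishes at all $a\ge b$. Also $\prod_ih_{b_i}\ge v_b$. The expected error is therefore at most

$$CB^{2d}\big(AT^{3ds}+1/n\big)\le C(\log n)^C\epsilon .\qquad\square$$

## 4. Applications.

In particular classes, Theorem 1 gives rates with no logarithmic loss. We write $\asymp$ for equality up to positive factors that are bounded above and below independently of $n$.

**4.1. Mixed smoothness.** Let $d\ge2$ and $\mathcal M=\mathcal F(\{0,\dots,s\}^d)$. Define

$$V_j=\sum_{q=0}^{\min(j,\,d-1)}\binom{d-1}{q}\binom{j-q+d-1}{d-1},\qquad j\ge0 .$$

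Thus $V_0=1$, $V_j$ grows like $j^{d-1}$, and $V_j=2j+1$ when $d=2$.

THEOREM 3. *(i) Fix $j\ge1$ and $V_{j-1}<\Lambda<V_j$. If $s\le2$, the value $\Lambda=V_{j-1}$ is also allowed. Then, for positive constants $c$ and $C$,*

$$c\,n^{-s/(2s+1+1/j)}\le R_n(\mathcal M,\Lambda)\le C\,n^{-s/(2s+1+(d-1)/j)} .$$

*In particular, for $d=2$ and $2j-1<\Lambda<2j+1$,*

$$R_n(\mathcal M,\Lambda)\asymp n^{-s/(2s+1+1/j)} .$$

*(ii) For a sequence $\Lambda_n\ge1$, we have $R_n(\mathcal M,\Lambda_n)\le n^{-s/(2s+1)}(\log n)^{O(1)}$ if and only if*

$$\liminf_{n\to\infty}\Lambda_n\Big(\frac{\log\log n}{\log n}\Big)^{d-1}>0 .$$

PROOF. Let $S_j=\{a\in\{1,2,\dots\}^d:\sum_i(a_i-1)\le j\}$. For $0\le q\le j$, there are $\binom{j-q+d-1}{d-1}$ points $b$ with $\sum_i(b_i-1)=j-q$. At each of them,

$$\nabla\mathbf 1_{S_j}(b)=\sum_{t=0}^q(-1)^t\binom dt=(-1)^q\binom{d-1}q .$$

So $V_j$ is the variation of $\mathbf 1_{S_j}$ over $\{1,2,\dots\}^d$.

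For the lower bound, let $1\le\Lambda<V_j$ and $B=j+1$. Let $T\ge C_1$ be the least integer with $(1+C_1B^d/T)\Lambda<V_j$. For $n\ge2$, set

$$M=\lceil n^{1/(2js+j+1)}\rceil,\qquad N_b=TM^{b-1},\qquad S=S_j,\qquad A=\frac1{C_0T^{3ds}M^{js}} .$$

Then (6) holds. For $a\in\{1,\dots,B\}^d\setminus S_j$ we have $nv_aA^2\le nM^{-(j+1)-2js}\le1$. A function $m$ as in Theorem 1 would thus equal $\mathbf 1_{S_j}$ on $\{1,\dots,B\}^d$ and yet have variation less than $V_j$. This is impossible, so

$$R_n(\mathcal M,\Lambda)\ge\frac{M^{-js}}{C_0B^{2d}T^{3ds+2}}.\tag{11}$$

For the upper bound, use Lemma 2 with $B=j$, $m=\mathbf 1_{S_{j-1}}$ and $h_b=h^b$, where $h=n^{-1/(2js+j+d-1)}$. Each term of the first sum in (10) is at most $h^{js}$. In the second sum $\sum_ib_i\le j+d-1$, and $(nh^{j+d-1})^{-1/2}=h^{js}$. Hence, with $C$ independent of $j$ and $n$,

$$R_n(\mathcal M,\kappa^dV_{j-1})\le Cj^d\,n^{-s/(2s+1+(d-1)/j)}.\tag{12}$$

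Choosing $H$ with $\kappa^dV_{j-1}\le\Lambda$ completes the proof of (i).

For (ii), take $j=\lfloor\gamma\log n/\log\log n\rfloor$ with a small fixed $\gamma>0$. Then $n^{1/j}=(\log n)^{1/\gamma+o(1)}$. If the limit inferior is positive, we can choose $\gamma$ so that $\kappa^dV_{j-1}\le\Lambda_n$ for large $n$, and (12) gives the claim.

If it is zero, then $\Lambda_n\le V_j/2$ along a subsequence, whatever $\gamma$ is. There $T=O(j^d)$ in (11). For small $\gamma$ we have $n^{1/(2js+j+1)}\ge j$, so rounding $M$ upward changes $M^{js}$ by a factor of at most $e^s$. Along the subsequence, (11) yields

$$R_n(\mathcal M,\Lambda_n)\ge n^{-s/(2s+1)}(\log n)^{c/\gamma-C},$$

with $c,C>0$ independent of $\gamma$. Since $\gamma$ can be arbitrarily small, no power of $\log n$ suffices. □

REMARK 1. In the plane, the exponent jumps at the odd integers. For $1<\Lambda<3$ the rate is the ordinary two-dimensional rate $n^{-s/(2s+2)}$, and the bounds on the mixed derivatives bring no gain. For $d\ge3$ the two exponents in (i) differ, and we have no closed formula for the true one.

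**4.2. Independent components.** Let $\mathcal P$ be the set of product densities in $\mathcal F(\{\alpha:|\alpha|\le s\})$. The $d$-dimensional kernel estimate has rate $n^{-s/(2s+d)}$ with influence close to 1. The product of the marginal kernel estimates has rate $n^{-s/(2s+1)}$ with influence close to $d$. The next theorem describes what lies between them.

THEOREM 4. *Fix $\Lambda\ge1$ and let $q=\lceil d/\Lambda\rceil$. Then $R_n(\mathcal P,\Lambda)\ge c\,n^{-s/(2s+q)}$ for some $c>0$. If $d/\Lambda$ is not an integer, or if $\Lambda$ is an integer and $s\le2$, then*

$$R_n(\mathcal P,\Lambda)\asymp n^{-s/(2s+q)} .$$

PROOF. *Lower bound.* Since $(q-1)\Lambda<d$, we can fix $T\ge C_1$ with $(q-1)(1+C_1/T)\Lambda<d$. Let $S$ be the set of unit vectors, and put

$$B=1,\qquad N_1=T\lceil n^{1/(2s+q)}\rceil,\qquad A=\frac1{C_0T^{2s}N_1^s}.$$

Then (6) holds and $u_\theta$ is a sum of functions of one variable, so $f_\theta\in\mathcal P$. If $|a|=\sum_ia_i\ge q$, then $nv_aA^2\le1$. A function $m$ as in Theorem 1 would therefore have $\nabla m(b)=0$ for $|b|\ge q$, and

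$$d=\sum_{a\in S}m(a)=\sum_{b\in\mathcal I}|b|\,\nabla m(b)\le(q-1)(1+C_1/T)\Lambda<d .$$

This contradiction shows that $R_n(\mathcal P,\Lambda)\ge A/(dT)^2$.

*Upper bound.* Write $\|\cdot\|$ for the $L_1$ norm. For $U\subseteq\{1,\dots,d\}$, let $g_U$ be the kernel estimate of the marginal density of the coordinates in $U$, with kernel $\prod_{i\in U}H_h(x_i)$ and $h=n^{-1/(2s+q)}$. By Lemma 2 with $B=1$, its expected error is $O(h^s)$ when $|U|\le q$, uniformly over $\mathcal P$. Since $\|g_U\|\le\kappa^{|U|}$, the same order holds for products of such estimates over disjoint sets of coordinates.

If $\Lambda$ is an integer and $s\le2$, take $\kappa=1$. Split the coordinates into at most $\Lambda$ blocks of size at most $q$, and multiply the block estimates. Each factor contributes at most one to the influence, and we are done.

Now let $d/\Lambda$ not be an integer, so that $1\le d/q<\Lambda$. Fix $0<\delta<1$ and take $\kappa\le1+\delta$. Put $p_U=\prod_{i\in U}g_{\{i\}}$, $p=p_{\{1,\dots,d\}}$, $D_U=g_U-p_U$, and

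$$G=p+\binom{d-1}{q-1}^{-1}\sum_{|U|=q}D_U\,p_{U^c}.$$

On $\mathcal P$ we have $\mathbb E\|D_U\|=O(h^s)$ and $\mathbb E\|G-f\|=O(h^s)$. The terms $D_U$ estimate zero, and are there only to lower the influence. Let $G_0$ be the $d$-dimensional kernel estimate built from $H$ with smoothing factor $n^{-1/(2s+d)}$. Define

$$\rho=\|G-G_0\|+\sum_{|U|=q}\|D_U\|,\qquad \chi(\rho)=\min\{1,\ \delta\log_+(\delta/\rho)\},\qquad f_n=G_0+\chi(\rho)(G-G_0).$$

These formulas make sense with any probability measure in place of the empirical measure. Move at constant speed, in unit time, along the segment joining the empirical measures of two samples that differ in one point. Denote derivatives by dots. Then $\|\dot g_U\|\le2\kappa^{|U|}/n$ and $\|\dot G_0\|\le2\kappa^d/n$. Each coordinate belongs to $\binom{d-1}{q-1}$ of the sets $U$, so $\sum_U\dot p_U\,p_{U^c}=\binom{d-1}{q-1}\dot p$. Consequently,

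$$\dot G=\binom{d-1}{q-1}^{-1}\sum_{|U|=q}\big(\dot g_U\,p_{U^c}+D_U\,\dot p_{U^c}\big),\qquad \|\dot G\|\le\frac{2\kappa^d}{n}\Big(\frac dq+d\rho\Big).$$

Moreover $\rho\le C$, and $\rho$ is Lipschitz along the segment with $|\dot\rho|\le C/n$, where $C$ depends only on $d$. We have $\chi=0$ for $\rho\ge\delta$, and $\rho|\chi'(\rho)|\le\delta$. So almost everywhere on the segment,

$$\|\dot f_n\|\le(1-\chi)\|\dot G_0\|+\chi\|\dot G\|+\delta|\dot\rho|\le\frac2n\Big(\kappa^d\Big(\frac dq+d\delta\Big)+C\delta\Big).$$

For small $\delta$ this is at most $2\Lambda/n$, which proves (2).

Finally, $f_n=G$ unless $\rho>\delta e^{-1/\delta}$. Uniformly over $\mathcal P$, $\mathbb E\rho\to0$, and $\rho$ has differences bounded by $C/n$. By McDiarmid's inequality, the exceptional event has exponentially small probability. Since $\|f_n-G\|\le C$, we conclude that $\mathbb E\|f_n-f\|=O(h^s)$. □

REMARK 2. A product density is Markov with respect to every graph. The lower bound therefore holds for the Markov random fields in this smoothness class, whatever the graph.

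## 5. Inequalities for the normal family.

So far the dimension has been fixed. When it grows, the cost is already large in a parametric family. Let $\varphi_\theta$ be the $N(\theta,I_d)$ density. Let $\Lambda^*(n,d,\epsilon)$ be the infimum of the $\Lambda>0$ for which some estimate of influence at most $\Lambda$ has expected error at most $\epsilon$ at every $\varphi_\theta$, $\theta\in R^d$.

THEOREM 5. *(i) There are universal constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge64d/\epsilon^2$,*

$$c\Big(1+\sqrt{\frac{d}{\log(n\epsilon^2/d)}}\Big)\le\Lambda^*(n,d,\epsilon)\le C\Big(1+\sqrt{\frac{d}{\log(n\epsilon^2/d)}}\Big).$$

*(ii) If $d\to\infty$, $\epsilon\to0$, $\log(d/\epsilon)=o(\log n)$ and $\log n=o(d)$, then*

$$\Lambda^*(n,d,\epsilon)\sim\sqrt{\frac d{2\log n}} .$$

PROOF. *Lower bounds.* Let an estimate satisfy (3) and have expected error at most $\epsilon$ at every $\varphi_\theta$. We show that for every $n$, and every $M\ge1$ with $\tau=M^3\epsilon\le1/5$,

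$$\Big(\frac d{d+1}-\frac{10}M\Big)\sqrt d\le\Lambda\Big(2+\sqrt{2\log_+(n\tau^2/d)}\Big).\tag{13}$$

Let $\theta$ be $N(0,\tau^2I_d/d)$, and put $r(y)^4=\mathbb E(\varphi_\theta(y)-\varphi_0(y))^4$. With $u=|\theta|^2$,

$$\int(\varphi_\theta/\varphi_0-1)^4\varphi_0=e^{6u}-4e^{3u}+6e^u-3\le18u^2e^{6u}.$$

By convexity, $\mathbb E\{u^2e^{6u}\}$ is at most its value for $d=1$, which is $3\tau^4(1-12\tau^2)^{-5/2}$. Jensen's inequality now gives $\int r\le5\tau$.

Let $F$ be $f_n$ truncated to the interval $[\varphi_0(y)-Mr(y),\varphi_0(y)+Mr(y)]$. Let $k_\theta$ be the function of Lemma 1 for $F$ at $\varphi_\theta$, and put $\Delta(y)^2=\mathbb E(F(y)-\varphi_\theta(y))^2$. Compare both $F(y)$ and $\varphi_\theta(y)$ with the truncation of $\varphi_\theta(y)$, and use $(|x|-b)_+\le x^2/(4b)$. This yields

$$\Delta(y)\le\sqrt{2Mr(y)\,\mathbb E|f_n(y)-\varphi_\theta(y)|}+\frac{r(y)}{4M},\qquad \int\Delta\le\sqrt{10M\tau\epsilon}+\frac{5\tau}{4M}\le\frac{5\tau}M .$$

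For $y\ne0$, let $\partial$ denote differentiation with respect to $\theta$ in the direction $y/|y|$. Integration by parts against the normal prior gives

$$\big|\mathbb E\,\partial\big(\mathbb E_\theta F(y)-\varphi_\theta(y)\big)\big|\le\Delta(y)\sqrt d/\tau.\tag{14}$$

Let $Y=\theta+W$, with $W$ standard normal and independent of $\theta$. Since $\mathbb E\{W|Y\}=Y/(1+\tau^2/d)$ and $\mathbb E|W|\ge d/\sqrt{d+1}$,

$$\int\mathbb E\,\partial\varphi_\theta(y)\,dy=\mathbb E\frac{\langle Y,W\rangle}{|Y|}=\frac{\mathbb E|W|}{\sqrt{1+\tau^2/d}}\ge\frac{d}{d+1}\sqrt d.\tag{15}$$

On the other hand, (5) gives $\partial\,\mathbb E_\theta F(y)=\mathbb E_\theta\{kZ\}$, where $k=k_\theta(X,y)$ and $Z=\langle X-\theta,y/|y|\rangle$ is standard normal. Let $g$ be $Z$ truncated to $[-t,t]$, and use primes for the values at $X'$. Then $|g-g'|\le t+\min(|Z|,|Z'|)$ and $\mathbb E|Z|\le1$, so

$$\mathbb E_\theta\{kg\}=\tfrac12\mathbb E_\theta\{(k-k')(g-g')\}\le\tfrac t2\,\mathbb E_\theta|k-k'|+\mathbb E_\theta|k| .$$

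Also $\mathbb E(Z-g)^2\le e^{-t^2/2}$. Apply (4) to the last display and (5) to $Z-g$:

$$\int\mathbb E\,\partial\,\mathbb E_\theta F(y)\,dy\le\Lambda(t+2)+\sqrt n\,e^{-t^2/4}\int\Delta.\tag{16}$$

Take $t^2=2\log_+(n\tau^2/d)$, so that $\sqrt n\,e^{-t^2/4}\le\sqrt d/\tau$. Then (14), (15) and (16) combine to give (13).

For the lower bound in (ii), apply (13) with $M$ fixed, and then let $M\to\infty$. For (i), take $M=40$ and $\epsilon_0=1/(5\cdot40^3)$. It remains to bound $\Lambda$ below by a constant. By (2), any two values of the estimate are within $2\Lambda$ of each other in $L_1$. Considering two distant means gives $\Lambda\ge1-\epsilon$.

*Upper bounds.* Let $\gamma_v$ be the $N(0,vI_d)$ density. For an integer $2\le\ell\le n$, define

$$f_n(y)=\binom n\ell^{-1}\sum_{U\subseteq\{1,\dots,n\},\ |U|=\ell}\gamma_{1-1/\ell}\Big(y-\frac1\ell\sum_{i\in U}X_i\Big).$$

This is a density. Each observation occurs in a fraction $\ell/n$ of the terms, so the influence is at most $\ell$. The expected error does not depend on $\theta$, and we take $\theta=0$.

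Form $\ell$ disjoint groups of $N=\lfloor n/\ell\rfloor\ge n/(2\ell)$ observations. Let $\nu_j$ be the empirical measure of the points $X_i/\ell$ in group $j$. The estimate $f_n$ is the average, over all orderings of the sample, of

$$\tilde f_n=\nu_1*\dots*\nu_\ell*\gamma_{1-1/\ell}.$$

By convexity it suffices to bound $E=\mathbb E\int|\tilde f_n-\gamma_1|$. For $u,v>0$, $0<\lambda\le1$ and $w=u/(u+v)$, Gaussian integration gives

$$\iint\gamma_u(x)\frac{\gamma_v(y-x)^{1+\lambda}}{\gamma_{u+v}(y)^\lambda}\,dx\,dy=(1-w)^{-\lambda d/2}(1-\lambda^2w)^{-d/2}\le\Big(1+\frac uv\Big)^{\lambda(1+\lambda)d/2}.\tag{17}$$

Put $\beta=d/(\ell(\ell-1))$. The function $\tilde f_n^2$ is an average over pairs of choices of one point from each group. The number $J$ of points common to two random choices is binomial $(\ell,1/N)$. Condition on the common points, and apply (17) with $\lambda=1$, $u=J/\ell^2$ and $v=1-u$; the case $J=0$ contributes one. We find

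$$1+E^2\le\mathbb E\int\frac{\tilde f_n^2}{\gamma_1}\le\mathbb Ee^{\beta J}\le\exp\Big(\frac{\ell}{N}\beta e^\beta\Big)\le\exp\Big(\frac{4d}{n}e^\beta\Big).$$

For (i), let $R=n\epsilon^2/d\ge64$ and $\ell=1+\lceil\sqrt{2d/\log R}\,\rceil$. Then $e^\beta\le\sqrt R$, so $E^2\le e^{\epsilon^2/2}-1\le\epsilon^2$.

For (ii), we argue as in the soft covering bounds of information theory (see Hayashi, 2006). Replacing the $\nu_j$ one at a time by their common mean $\gamma_{1/\ell^2}$ shows that

$$E\le\ell\,\mathbb E\int|\nu_1*\gamma_v-\gamma_{u+v}|,\qquad u=1/\ell^2,\quad v=1-1/\ell .$$

For i.i.d. nonnegative $\xi_i$ of mean one, symmetrization gives

$$\mathbb E\Big|\frac1N\sum_{i=1}^N\xi_i-1\Big|\le\frac2N\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\le2N^{-\lambda/(1+\lambda)}\big(\mathbb E\xi_1^{1+\lambda}\big)^{1/(1+\lambda)} .$$

Use this with $\xi_i=\gamma_v(y-X_i/\ell)/\gamma_{u+v}(y)$, and integrate against $\gamma_{u+v}$. By Jensen's inequality and (17),

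$$E\le2\ell\,N^{-\lambda/(1+\lambda)}e^{\lambda\beta/2}.$$

With $\ell=1+\lceil(1+\lambda)\sqrt{d/(2\log n)}\,\rceil$, we have $\beta/2\le(1+\lambda)^{-2}\log n$. Hence $E\le4\ell^2n^{-\lambda^2/(1+\lambda)^2}$, which is eventually below $\epsilon$ because $\log(d/\epsilon)=o(\log n)$. Since $d/\log n\to\infty$ and $\lambda$ is arbitrary, (ii) follows. □

REMARK 3. With $M=40$, inequality (13) shows that for $\epsilon\le\epsilon_0$ and $d\ge256\Lambda^2$, an estimate of influence at most $\Lambda$ needs

$$n\ge40^{-6}\,\frac d{\epsilon^2}\,e^{d/(128\Lambda^2)}$$

observations. Other forms of stability are far cheaper. The minimum distance estimate of Yatracos (1985) needs $O(d/\epsilon^2)$ observations for this family, and it has error $O(\epsilon+\eta)$ after a fraction $\eta$ of the sample is altered. Differential privacy is also possible with a sample size polynomial in $d$ (Kamath, Li, Singhal and Ullman, 2019).
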